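\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\mbf}{\mathbf}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\RX}{\R\langle\underline{X}\rangle}
\newcommand{\Sk}{\mathcal{S}^{(k)}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Constant Trace Property\\
in Noncommutative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
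\maketitle

\begin{abstract}
In this article, we give a short proof of the theorem of Mai, Bhardwaj and
Magron that a noncommutative polynomial optimization problem with a ball
constraint has the constant trace property. We reduce the theorem to a
non-strict upper bound on a single polynomial, and obtain this bound one word
at a time. The proof is constructive, and needs no perturbation argument and
no duality.
\end{abstract}

\noindent\textbf{Keywords:} noncommutative polynomial optimization, constant
trace property, truncated quadratic module, semidefinite programming

\section{Introduction}

A \emph{noncommutative (nc) polynomial optimization problem} (NCPOP) asks for
the smallest eigenvalue, or the smallest trace, of a polynomial in operators
that satisfy polynomial constraints. Such problems arise in control and in
quantum information. Their values are bounded from below by nc versions
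\cite{BKP,PNA} of \emph{Lasserre's hierarchy} \cite{Las} of \emph{semidefinite
programs} (SDP).

These SDPs grow quickly, which makes first order methods attractive. Several
such methods \cite{HR,YFC} benefit from the \emph{Constant Trace Property}
(CTP), meaning that all feasible matrices have the same trace. Mai, Lasserre,
Magron and Wang \cite[Theorem 3.5]{MLMW} proved that, for commuting variables,
a ball constraint yields CTP after a change of basis; see also
\cite[\S 12.2]{MW}. Mai, Bhardwaj and Magron \cite[Theorem 3.6]{MBM} proved the
nc theorem, which is our subject.

The task is to represent a positive constant in the truncated quadratic module
with \emph{every} Gram matrix positive definite. Both \cite{MBM} and
\cite{MLMW} first construct such a representation for the ball alone, through
an exact identity with positive weights. They then insert the other constraints
by a perturbation, whose size is controlled by an eigenvalue. For the related
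question of strong duality, Josz and Henrion \cite{JH} reach positive definite
Gram matrices by bounding the trace of the moment matrix and applying a theorem
of SDP duality.

We proceed in the opposite order. We first set every Gram matrix equal to the
identity, which settles positive definiteness, and call the resulting
polynomial $T_k$. It remains to bound $T_k$ above by a constant. Since any
bound will do, two one-line inequalities between words suffice. The complete
proof is in \S\ref{sec:proof}, and it uses no result from the literature. The
same argument identifies exactly which constraints can replace the ball, and
gives a linear program for the change of basis that is feasible whenever a ball
constraint is present.

The two inequalities are not new. They are the usual way to show that a
quadratic module is Archimedean (cf.\ \cite{HM}), and bounds by the $\ell^1$
norm are familiar for group algebras (cf.\ \cite[\S 4]{NT}). Estimates of this
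kind with degree control serve to prove strong duality in \cite{CKP} and
\cite[\S 6]{KMVW}. Letters are deleted one by one, under the equalities
$X_j^2=1$, in \cite[Proposition 3.2]{MBM}. The proof of
\cite[Corollary 3.6]{MLMW} quotes a commutative bound by constants and adds to
it the positive definite representation supplied by the CTP theorem. Our
contribution is the observation that such a bound, applied to $T_k$, already
proves the CTP theorem.

\section{Definitions \& preliminaries}

We keep most of the notation of \cite{MBM}. Background can be found in
\cite{BKP}.

\subsection{Noncommutative polynomials}

Let $\RX$ be the real free algebra on the letters $X_1,\dots,X_n$, and let $*$
be the linear involution that reverses words. A polynomial $q=\sum_w q_w w$ is
\emph{symmetric} if $q^*=q$. We put $\|q\|_1:=\sum_w|q_w|$ and, for $k\in\N$,
$k_q:=k-\lceil\deg(q)/2\rceil$, with $\deg(0):=0$. The set of words of length
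at most $d$ is $\W_d$; it is empty for $d<0$. We write $[m]:=\{1,\dots,m\}$.

For a real symmetric matrix, $\mbf G\succeq0$ means positive semidefinite (psd)
and $\mbf G\succ0$ means positive definite (pd). The identity matrix is
$\mbf I$.

\subsection{Quadratic modules}

Fix sets $\g=\{g_0,\dots,g_m\}$ and $\h=\{h_1,\dots,h_\ell\}$ of symmetric
polynomials, where $g_0=1$. For $k\in\N$, let $\Sk$ be the space of real
symmetric block diagonal matrices $\mbf G=\diag(\mbf G_0,\dots,\mbf G_m)$ in
which the \emph{Gram matrix} $\mbf G_i$ is indexed by $\W_{k_{g_i}}$. A
constraint of degree greater than $2k$ has an empty block. The linear map
\[
 \Lambda_k(\mbf G):=\sum_{i=0}^m\ \sum_{u,v\in\W_{k_{g_i}}}
 (\mbf G_i)_{u,v}\,u^*g_iv
\]
sends $\Sk$ to symmetric polynomials of degree at most $2k$. The
\emph{truncated quadratic module} and its strict version are
\[
 Q_k(\g):=\{\Lambda_k(\mbf G):\mbf G\succeq0\},\qquad
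 Q_k^\circ(\g):=\{\Lambda_k(\mbf G):\mbf G\succ0\}.
\]
(In \cite{MBM} the star is on the right factor. Reversing the index words shows
that the sets are the same.)

The set $Q_k(\g)$ is a convex cone. Taking $\mbf G$ of rank one shows that it
contains $p^*g_ip$ for every $p$ in the span of $\W_{k_{g_i}}$. We write
\[
 p\le_k q\quad\text{if}\quad q-p\in Q_k(\g).
\]
Such inequalities can be chained, added, and multiplied by nonnegative reals.

\subsection{Eigenvalue and trace minimization}

Let $\mbf y=(y_w)_{w\in\W_{2k}}$ be a real sequence with $y_w=y_{w^*}$, and let
$L_{\mbf y}(q):=\sum_w q_wy_w$. For symmetric $q$, the \emph{localizing matrix}
$\mbf M_{k_q}(q\mbf y)$ has entries $L_{\mbf y}(u^*qv)$, $u,v\in\W_{k_q}$. Let
$\mbf D_k(\mbf y)\in\Sk$ have the blocks $\mbf M_{k_{g_i}}(g_i\mbf y)$,
$i=0,\dots,m$. By these definitions,
\begin{equation}\label{eq:pair}
 \Tr\bigl(\mbf G\,\mbf D_k(\mbf y)\bigr)=L_{\mbf y}\bigl(\Lambda_k(\mbf G)\bigr)
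 \qquad(\mbf G\in\Sk).
\end{equation}

Consider a symmetric objective $f$, with constraints $g_i\succeq0$ and $h_j=0$.
Let $k_{\min}$ be the least $k$ such that all these polynomials have degree at
most $2k$. For $k\ge k_{\min}$, the relaxation of order $k$ for eigenvalue
minimization is
\begin{equation}\label{eq:sdp}
 \inf_{\mbf y}\bigl\{L_{\mbf y}(f):\ y_1=1,\ \mbf D_k(\mbf y)\succeq0,\
 \mbf M_{k_{h_j}}(h_j\mbf y)=0\text{ for }j\in[\ell]\bigr\}.
\end{equation}
For trace minimization one also imposes $y_{uv}=y_{vu}$ whenever
$uv\in\W_{2k}$.

\section{CTP for NC optimization}

We recall the definition of CTP, prove the theorem, and then read off the Gram
matrices from the proof.

\subsection{CTP for dual hierarchies}

The following definition covers both eigenvalue and trace minimization.

\begin{definition}[{\cite[Definition 3.1]{MBM}}]
An NCPOP has \emph{CTP} if, for each $k\ge k_{\min}$, there are $a_k>0$ and a
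pd matrix $\mbf P_k\in\Sk$ such that
\begin{equation}\label{eq:ctp}
 \Tr\bigl(\mbf P_k\mbf D_k(\mbf y)\mbf P_k\bigr)=a_k
\end{equation}
whenever $y_1=1$ and $\mbf M_{k_{h_j}}(h_j\mbf y)=0$ for all $j\in[\ell]$.
\end{definition}

In that case \eqref{eq:sdp} can be written in the psd variable
$\mbf P_k\mbf D_k(\mbf y)\mbf P_k$, whose trace is fixed.

\subsection{Sufficient condition to have CTP}\label{sec:proof}

Let $T_k$ be the polynomial whose Gram matrices are all the identity:
\[
 T_k:=\Lambda_k(\mbf I)=\sum_{i=0}^m\ \sum_{u\in\W_{k_{g_i}}}u^*g_iu .
\]

\begin{lemma}\label{lem:reduce}
If $T_k\le_k a$ for some real $a>0$, then $\R^{>0}\subset Q_k^\circ(\g)$.
Moreover, for each $a_k>0$ there is a pd matrix $\mbf P_k\in\Sk$ such that
\eqref{eq:ctp} holds whenever $y_1=1$.
\end{lemma}

\begin{proof}
Write $a-T_k=\Lambda_k(\mbf H)$ with $\mbf H\succeq0$. Given $a_k>0$, the
matrix $\mbf G:=\frac{a_k}{a}(\mbf I+\mbf H)$ is pd and
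$\Lambda_k(\mbf G)=a_k$. With $\mbf P_k:=\mbf G^{1/2}$, the left side of
\eqref{eq:ctp} equals $L_{\mbf y}(a_k)=a_ky_1$ by \eqref{eq:pair}.
\end{proof}

We can now prove the theorem of Mai, Bhardwaj and Magron
\cite[Theorem 3.6]{MBM}. The constraints other than the ball are arbitrary, and
the problem need not be feasible.

\begin{theorem}\label{thm:main}
Suppose that $\g$ contains $b:=1-\sum_{j\in[n]}X_j^2$. Then
$\R^{>0}\subset Q_k^\circ(\g)$ for every $k\in\N$, and both the eigenvalue and
the trace minimization problem have CTP.
\end{theorem}

\begin{proof}
For $u\in\W_{k-1}$ and $j\in[n]$,
\begin{equation}\label{eq:delete}
 (X_ju)^*(X_ju)\ \le_k\ \sum_{r\in[n]}(X_ru)^*(X_ru)+u^*bu\ =\ u^*u .
\end{equation}
Deleting letters one at a time, we get $u^*u\le_k1$ for all $u\in\W_k$. Every
word $w\in\W_{2k}$ splits as $w=u^*v$ with $u,v\in\W_k$. Since
$0\le_k(u\mp v)^*(u\mp v)$,
\begin{equation}\label{eq:split}
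 \pm(w+w^*)\ \le_k\ u^*u+v^*v\ \le_k\ 2 .
\end{equation}
The polynomial $T_k=\sum_w t_ww$ is symmetric and has degree at most $2k$, so
\begin{equation}\label{eq:sum}
 T_k=\tfrac12\sum_w t_w(w+w^*)\ \le_k\ \sum_w|t_w|=\|T_k\|_1 .
\end{equation}
Apply Lemma \ref{lem:reduce} with any positive $a\ge\|T_k\|_1$.
\end{proof}

\begin{remark}
The proof in \cite{MBM} builds a family of weights by induction (Lemma 3.4
there) and sums them into a second family (Lemma 3.5). It then chooses a Gram
matrix $\mbf U$ for the remaining constraints, and scales them by
$1/(1+|\lambda_{\max}(\mbf U)|)$. The two lemmas can be condensed into the
telescoping identity
\begin{equation}\label{eq:old}
 k+1=\sum_{w\in\W_k}w^*w+\sum_{u\in\W_{k-1}}(k-\deg u)\,u^*bu .
\end{equation}
Even so, that route must find weights that cancel exactly, check that they are
all positive, and keep the Gram matrices pd under perturbation. None of these
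steps occurs above: the multipliers are never computed, and positive
definiteness is only the fact that $\mbf I+\mbf H\succ0$.
\end{remark}

The ball was used only in \eqref{eq:delete}. The next proposition says exactly
what is needed in its place.

\begin{proposition}\label{prop:iff}
The following are equivalent:
\begin{itemize}
 \item[(i)] there is $c\ge1$ such that $c-X_j^2\in Q_1(\g)$ for all $j\in[n]$;
 \item[(ii)] $\R^{>0}\subset Q_k^\circ(\g)$ for every $k\in\N$;
 \item[(iii)] $1\in Q_1^\circ(\g)$.
\end{itemize}
When they hold, both minimization problems have CTP.
\end{proposition}

\begin{proof}
Assume (i). For $u\in\W_{k-1}$ we have $u^*Q_1(\g)u\subset Q_k(\g)$, so
$(X_ju)^*(X_ju)\le_k c\,u^*u$. Hence $u^*u\le_k c^k$ for all $u\in\W_k$, and
the steps \eqref{eq:split} and \eqref{eq:sum} give $T_k\le_k c^k\|T_k\|_1$.
Lemma \ref{lem:reduce} yields (ii) and CTP. Clearly (ii) implies (iii).

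Assume (iii), say $1=\Lambda_1(\mbf G)$ with $\mbf G\succ0$. Choose $c\ge1$
with $c\mbf G\succeq\mbf I$. Let the only nonzero entry of $\mbf E_j$ be a $1$
at position $(X_j,X_j)$ of block $0$. Then $c\mbf G-\mbf E_j\succeq0$ and
$\Lambda_1(c\mbf G-\mbf E_j)=c-X_j^2$, which is (i).
\end{proof}

Condition (i) holds for nc balls and nc polydiscs of any radii, together with
arbitrary further constraints.

\subsection{Verifying CTP via linear programming}

The proof of Theorem \ref{thm:main} also gives explicit Gram matrices. Call a
symmetric matrix $\mbf A$ \emph{diagonally dominant} if
$A_{u,u}\ge\sum_{v\ne u}|A_{u,v}|$ for all $u$. Such matrices are psd and form
a polyhedral cone; their use as Gram matrices is developed in \cite{AM}.

\begin{proposition}\label{prop:explicit}
Let $g_m=b$. Then $\|T_k\|_1=\Lambda_k(\mbf I+\mbf H)$, where $\mbf H_0$ is
diagonally dominant, $\mbf H_m$ is diagonal and nonnegative, and all other
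blocks of $\mbf H$ vanish. If $\g$ has rational coefficients, then $\mbf H$ can
be taken rational.
\end{proposition}

\begin{proof}
For each $w$ with $t_w\ne0$, let $\epsilon_w$ be the sign of $t_w$ and fix a
splitting $w=u_w^*v_w$ with $u_w,v_w\in\W_k$. Written out,
\eqref{eq:split} and \eqref{eq:sum} say that
\[
 \|T_k\|_1-T_k=\sum_w\frac{|t_w|}{2}\Bigl[
 (u_w-\epsilon_wv_w)^*(u_w-\epsilon_wv_w)+(1-u_w^*u_w)+(1-v_w^*v_w)\Bigr].
\]
By \eqref{eq:delete}, each $u\in\W_k$ satisfies
\[
 1-u^*u=\sum_{X_jz}\Bigl(z^*bz+\sum_{r\ne j}(X_rz)^*(X_rz)\Bigr),
\]
where $X_jz$ runs over the nonempty suffixes of $u$. The binomial squares
contribute diagonally dominant matrices to $\mbf H_0$. All other terms
contribute nonnegative diagonal entries to $\mbf H_0$ or $\mbf H_m$. Every
entry is an integer combination of the numbers $|t_w|/2$.
\end{proof}

The linear program (LP) in \cite[(3.9)]{MBM} minimizes a constant $\xi$ subject
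to $\xi=\Lambda_k(\mbf I+\mbf H)$, up to terms coming from $\h$, with $\mbf H$
diagonal and nonnegative. It can be infeasible even when a ball constraint is
present. For instance, take $n=k=1$, $\g=\{1,X,1-X^2\}$ and $\h=\emptyset$. For
such $\mbf H$ the coefficient of $X$ in $\Lambda_1(\mbf I+\mbf H)$ is at least
$1$. In this example $T_1=2+X$, and Proposition \ref{prop:explicit} gives
\[
 3=\bigl(1+X^2+\tfrac12(1-X)^2\bigr)+X+\tfrac32(1-X^2).
\]
If $\mbf H_0$ is allowed to be diagonally dominant, the program is still an LP.
By Proposition \ref{prop:explicit}, it is then feasible whenever $b\in\g$.

\begin{remark}
Theorem \ref{thm:main} allows any constant trace, including the value $k+1$ of
\cite[Remark 3.8]{MBM}. Under the extra normalization $\mbf G\succeq\mbf I$,
the constant $\|T_k\|_1$ need not be the smallest. For $\g=\{1,b\}$ it equals
$1+|\W_{k-1}|$, while \eqref{eq:old} gives $k+1$. Both representations are
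feasible for the enlarged LP.
\end{remark}

\section{CTP with correlative sparsity}

In the sparse hierarchy one is given cliques $I_1,\dots,I_p\subset[n]$. Each
clique $I_j$ carries a set $\g_{J_j}$ of constraints, including $1$, in the
letters $X_i$, $i\in I_j$. The matrix $\mbf D_k(\mbf y,I_j)$ and the set
$Q_k^\circ(\g_{J_j})$ are defined as before, using only these letters and these
constraints. We recover \cite[Theorem 4.2]{MBM} clique by clique, as suggested
there.

\begin{corollary}
Suppose that $1-\sum_{i\in I_j}X_i^2\in\g_{J_j}$ for every $j\in[p]$. Then, for
all $k\ge k_{\min}$ and $j\in[p]$, we have
$\R^{>0}\subset Q_k^\circ(\g_{J_j})$, and there is a block diagonal pd matrix
$\mbf P_k^{(j)}$ such that
$\Tr\bigl(\mbf P_k^{(j)}\mbf D_k(\mbf y,I_j)\mbf P_k^{(j)}\bigr)=1$ whenever
$y_1=1$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:sum} and Lemma \ref{lem:reduce} to $\g_{J_j}$, in the free
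algebra on the letters $X_i$, $i\in I_j$.
\end{proof}

\section{Conclusion}

The constant trace property follows from any constant upper bound, in the
truncated quadratic module, on the polynomial $T_k$ with identity Gram
matrices. Under a ball constraint, the $\ell^1$ norm of $T_k$ is such a bound.
This proves the theorem of \cite{MBM} in full, with explicit Gram matrices.

The conclusion of \cite{MBM} asks for a numerical method that finds the change
of basis under arbitrary inequality constraints. The enlarged LP is one such
method when a ball constraint is present. We have not tested how the resulting
SDPs behave with first order solvers.

\end{document}
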